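# NCP Functions for Lagrangian Globalization without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrangian globalization (LG) algorithm of Qi and Yang for the nonlinear complementarity problem. The NCP function is assumed to be nonnegative, locally Lipschitzian and continuously differentiable off its zero set. We prove that every accumulation point of the algorithm yields a solution, provided that the Clarke and Fréchet subdifferentials of the NCP function span the same subspace at each zero. This condition is weaker than regularity and holds for all seven functions considered by Qi and Yang, including the absolute Fischer–Burmeister function. Hence none of them requires strict complementarity. For directionally differentiable NCP functions, with one exceptional configuration at the origin excluded, the condition is also necessary for the conclusion to hold for all continuously differentiable data. The convergence theorem extends to composite equations over closed convex sets. As in earlier work, the existence of an accumulation point is not asserted.

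**Key words:** NCP function; Nonlinear complementarity problem; Lagrangian globalization; Strict complementarity condition; Armijo line search

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$
A function $\psi:\mathbb R^2\to\mathbb R$ is an NCP function if its zeros are exactly the pairs $(a,b)\ge0$ with $ab=0$. Putting $\Phi_j(x):=\psi(x_j,F_j(x))$ turns (1) into the equation $\Phi(x)=0$.

A descent method for $\|\Phi\|^2$ may stop at a point which is not a solution. Lagrangian globalization (LG), introduced for smooth equations in [9, 10], is a device for leaving such a point. One chooses a continuously differentiable function $f$ and a number $c\ge0$, and decreases
$$P_c(z):=f(x)+\lambda^T\Phi(x)+\tfrac12c\|\Phi(x)\|^2,\qquad z=(x,\lambda), \tag{2}$$
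in both variables.

Chen, Qi and Yang [5] applied this idea to the NCP with $\psi=|\phi|$, where $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer–Burmeister function [7]. Their convergence theorem needs strict complementarity at the accumulation point $x^*$: no index may have $x_j^*=F_j(x^*)=0$. Qi and Yang [11] then gave an algorithm model for a general $\psi$. Their main result, Theorem 4.1 in [11], says that under four assumptions A1–A4 every accumulation point is a critical point of $P_c$ and yields a solution of (1). Tong, Qi and Yang [13] later treated nonsmooth equations with bound constraints by means of projected directions.

With $u_+:=\max\{u,0\}$, $u_-:=(-u)_+$ and $\alpha>0$, the functions examined in [11] are
$$
\begin{aligned}
\phi_1&=|\phi|, & \phi_2&=\sqrt{(\phi_-)^2+(a_-)^2+(b_-)^2},\\
\phi_3&=\sqrt{\phi^2+\alpha[(ab)_+]^2}, & \phi_4&=\sqrt{\phi^2+\alpha[(ab)_+]^4},\\
\phi_5&=\sqrt{\phi^2+\alpha(a_+b_+)^2}, & \phi_6&=\sqrt{(\phi_+)^2+\alpha[(ab)_+]^2},\\
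\phi_7&=\sqrt{(a_-)^2+(b_-)^2+\alpha[(ab)_+]^2}.
\end{aligned}
$$
Qi and Yang remove strict complementarity for $\phi_6$ and $\phi_7$, and state that they cannot do so for the other five. The obstacle is that these five are not regular at the origin. The recent line search theory for upper-$C^2$ functions [2, 8] does not overcome it, because the negative of an upper-$C^2$ function is regular and $-P_c$ need not be. Moreover, gradient methods with line search can converge to nonstationary points even for simple nonsmooth functions [3].

Two questions therefore remain. Does the algorithm really need strict complementarity for $\phi_1,\dots,\phi_5$? And which property of $\psi$ decides whether its accumulation points are solutions?

We consider nonnegative, locally Lipschitzian functions $\psi$ that are continuously differentiable off their zero set, and introduce the condition
$$\operatorname{span}\partial\psi(p)=\operatorname{span}\hat\partial\psi(p)\quad\text{whenever }\psi(p)=0. \tag{3}$$
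Here $\partial$ and $\hat\partial$ are the Clarke and Fréchet subdifferentials. Regularity requires these two sets to coincide, whereas (3) concerns only their linear spans. Our results are as follows.

- Under (3), the conclusion of Theorem 4.1 in [11] holds for the unchanged algorithm (Theorem 4.1 below). Regularity, semismoothness, Assumption A4 and strict complementarity are not needed.
- All of $\phi_1,\dots,\phi_7$ satisfy (3) (Theorem 5.1).
- Suppose that $\psi$ is directionally differentiable and that the cone $\{v\mid\psi'(0;v)=0\}$ contains a line or lies in a half-plane. Then (3) is also necessary (Theorem 6.1). If it fails, then for every choice of the parameters there are a solvable linear complementarity problem and a continuously differentiable $f$ for which a run converges to a nonsolution.

The proof in [11] passes to the limit in the search direction and needs the limit to be a descent direction. We instead compare each accepted step with a rejected one and sum over the tail of the sequence.

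Section 2 collects facts from nonsmooth analysis, and Section 3 states the algorithm. Convergence is proved in Section 4. The assumptions are verified for particular functions in Section 5, and the necessity of (3) is studied in Section 6. Section 7 contains some remarks.

*Notation.* Gradients and subgradients are column vectors, $\nabla G$ is the transposed Jacobian of $G$, and $E_j$ is the $j$th unit vector. Norms are Euclidean. We write $\Pi_X$ and $N_X$ for the projection onto, and the normal cone to, a closed convex set $X$. Lines and boundaries of half-planes pass through the origin.

## 2. Preliminaries

For a locally Lipschitzian mapping $\Theta$, Clarke's generalized Jacobian $\partial\Theta(p)$ is the convex hull of the limits of Jacobians at points tending to $p$. For a real-valued $\theta$, the subdifferential $\partial\theta(p)$ is formed in the same way from gradients, and
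$$\theta^\circ(p;v):=\limsup_{y\to p,\ t\downarrow0}\frac{\theta(y+tv)-\theta(y)}t .$$
The function $\theta$ is *regular* at $p$ if the directional derivative $\theta'(p;v)$ exists and equals $\theta^\circ(p;v)$ for all $v$. The Fréchet subdifferential $\hat\partial\theta(p)$ consists of the vectors $\xi$ with
$$\theta(y)\ge\theta(p)+\xi^T(y-p)-o(\|y-p\|).$$
It contains $\nabla\theta(p)$ if the gradient exists, and it contains $0$ if $p$ is a minimizer. The following facts are standard; see [6, Chapter 2] and [12, Chapters 8–10].

**LEMMA 2.1.** *Let $\theta$ and $\Theta$ be locally Lipschitzian.*

(i) *$\partial\theta$ and $\partial\Theta$ are locally bounded and have closed graphs. Moreover, $\hat\partial\theta(p)\subseteq\partial\theta(p)$ and $\theta^\circ(p;v)=\max\{\xi^Tv\mid\xi\in\partial\theta(p)\}$.*

(ii) *If $\theta$ is directionally differentiable at $p$, then $\theta'(p;\cdot)$ is continuous and*
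$$\hat\partial\theta(p)=\{\xi\mid\xi^Tv\le\theta'(p;v)\text{ for all }v\}.$$
*In this case $\theta$ is regular at $p$ if and only if $\hat\partial\theta(p)=\partial\theta(p)$.*

(iii) *If $\partial\theta$ is single-valued on an open set, then $\theta$ is $C^1$ there. A maximum of finitely many $C^1$ functions is regular.*

(iv) *If $G$ is a $C^1$ mapping and $g$ is a real-valued $C^1$ function, then*
$$\nabla G(x)\hat\partial\theta(G(x))\subseteq\hat\partial(\theta\circ G)(x)\subseteq\partial(\theta\circ G)(x)\subseteq\nabla G(x)\partial\theta(G(x))$$
*and $\partial(g\circ\Theta)(x)=\partial\Theta(x)^T\nabla g(\Theta(x))$.*

The next result is the Kurdyka–Łojasiewicz inequality of Bolte, Daniilidis, Lewis and Shiota [4]. It is used only in Corollary 4.2.

**LEMMA 2.2.** *Let $\theta$ be locally Lipschitzian and semialgebraic, and fix $p$. There are $\eta>0$ and a continuous concave function $\vartheta$ on $[0,\eta)$, with $\vartheta(0)=0$ and $\vartheta'>0$ on $(0,\eta)$, such that*
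$$\vartheta'(\theta(y)-\theta(p))\,\|\xi\|\ge1$$
*for all $y$ near $p$ with $0<\theta(y)-\theta(p)<\eta$ and all $\xi\in\partial\theta(y)$.*

## 3. Algorithm model

Our analysis applies to the system
$$x\in X,\qquad\Phi_j(x):=\psi_j(G_j(x))=0,\quad j=1,\dots,m. \tag{4}$$
Here $X\subseteq\mathbb R^n$ is nonempty, closed and convex, $G_j:\mathbb R^n\to\mathbb R^{r_j}$ is $C^1$, and $\psi_j:\mathbb R^{r_j}\to\mathbb R$ is locally Lipschitzian. The NCP is the case $X=\mathbb R^n$, $m=n$, $G_j(x)=(x_j,F_j(x))$ and $\psi_j=\psi$.

Define $P_c$ by (2), and let $\mathcal H(x)$ be the set of $n\times m$ matrices with columns
$$H_j=\nabla G_j(x)\xi_j,\qquad\xi_j\in\partial\psi_j(G_j(x)). \tag{5}$$
By Lemma 2.1(iv), $\partial\Phi(x)^T\subseteq\mathcal H(x)$ and
$$\partial P_c(z)=\{(\nabla f(x)+H(\lambda+c\Phi(x)),\ \Phi(x))\mid H\in\partial\Phi(x)^T\}. \tag{6}$$
We call $z$ a critical point of $P_c$ if $0\in\partial P_c(z)$.

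**ALGORITHM 3.1.**

*Step 0.* Fix $\sigma,\beta\in(0,1)$ and $z^0=(x^0,\lambda^0)$ with $x^0\in X$ and $\lambda^0\le0$. Put $k:=0$.

*Step 1.* Stop if a termination test is met.

*Step 2.* Select $H^k\in\mathcal H(x^k)$ and compute
$$V^k:=\nabla f(x^k)+H^k(\lambda^k+c\Phi(x^k)),\quad d^k:=\Pi_X(x^k-V^k)-x^k,\quad q^k:=(d^k,-\Phi(x^k)).$$

*Step 3.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$P_c(z^k+tq^k)-P_c(z^k)\le-\sigma t\|q^k\|^2. \tag{7}$$

*Step 4.* Put $z^{k+1}:=z^k+t_kq^k$, increase $k$ by one and return to Step 1.

If $X=\mathbb R^n$ and $H^k\in\partial\Phi(x^k)^T$ for all $k$, we speak of the *standard case*. For the NCP, the standard case is exactly Algorithm 3.1 of [11]. The idea of using a projected direction in the LG method comes from [13].

The iterates satisfy $x^k\in X$. The projection inequality $(V^k)^Td^k\le-\|d^k\|^2$ gives
$$(V^k,\Phi(x^k))^Tq^k\le-\|q^k\|^2. \tag{8}$$

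## 4. Basic assumptions and convergence analysis

We impose the following assumptions on each $\psi=\psi_j$.

**ASSUMPTION B1.** $\psi$ is nonnegative and locally Lipschitzian, and it is $C^1$ on $\{\psi>0\}$.

**ASSUMPTION B2.** At every zero $p$ of $\psi$, one has $\partial\psi(p)\subseteq\operatorname{span}\hat\partial\psi(p)$.

Assumption B2 is the same as (3). For comparison we recall the assumptions of [11]. Assumption A1 asks that $\psi$ be nonnegative, semismooth and regular everywhere. Assumption A2 is local boundedness of $\partial\psi$. Assumption A3 asks that at each $p$ one selects $\xi\in\partial\psi(p)$ with
$$\xi^Tv\le\psi'(p;v)\ \text{ for all }v,\quad\text{with equality if }\psi(p)\ne0. \tag{9}$$
Assumption A4 asks that (9) pass to limits along the iterates. Strict complementarity is avoided in [11] under Assumption A3′, which requires (9) for every $\xi\in\partial\psi(p)$.

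**PROPOSITION 4.1.** *Assumptions A1 and A3 imply B1 and B2.*

*Proof.* Regularity gives $\partial\psi=\hat\partial\psi$, and hence B2. If $\psi(p)>0$, then regularity and (9) show that $\psi^\circ(p;\cdot)$ is linear, so $\partial\psi(p)$ is a singleton. Now apply Lemma 2.1(iii). □

We next split $P_c$ near a point $z^*=(x^*,\lambda^*)$ with $\lambda^*\le0$. Put
$$I:=\{j\mid\Phi_j(x^*)=0\},\qquad\mu_j:=-\lambda_j^*,\qquad W(x):=\sum_{j\in I}\mu_j\Phi_j(x),\qquad S(z):=P_c(z)+W(x),$$
$$g:=\Big(\nabla f(x^*)+\sum_{j\notin I}(\lambda_j^*+c\Phi_j(x^*))\nabla\Phi_j(x^*),\ \ \Phi(x^*)\Big).$$
Under B1, the function $W$ is locally Lipschitzian and $W\ge0=W(x^*)$.

**LEMMA 4.1.** *Under B1,*
$$S(z')-S(z)=g^T(z'-z)+o(\|z'-z\|)\qquad\text{as }z,z'\to z^*. \tag{10}$$
*Furthermore, as $z\to z^*$ and uniformly in $H\in\mathcal H(x)$,*
$$\big(\nabla f(x)+H(\lambda+c\Phi(x)),\ \Phi(x)\big)=g-\Big(\sum_{j\in I}\mu_jH_j,\ 0\Big)+o(1), \tag{11}$$
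*and the error term is zero at $z=z^*$.*

*Proof.* We have
$$S(z)=f(x)+\sum_{j\notin I}\big(\lambda_j+\tfrac c2\Phi_j(x)\big)\Phi_j(x)+\sum_{j\in I}\big(\lambda_j-\lambda_j^*+\tfrac c2\Phi_j(x)\big)\Phi_j(x).$$
The first two terms form a $C^1$ function near $z^*$, with gradient $g$ at $z^*$. Each term of the last sum is a product of two locally Lipschitzian functions vanishing at $z^*$. Its Lipschitz constant on the ball of radius $r$ about $z^*$ is therefore $O(r)$. This proves (10).

For (11), note that $H_j=\nabla\Phi_j(x)$ for $j\notin I$ and $x$ near $x^*$. For $j\in I$, the column $H_j$ stays bounded and $\lambda_j+c\Phi_j(x)\to-\mu_j$. □

**PROPOSITION 4.2.** *Assume B1, and form $I$, $\mu$ and $W$ at $z^*=z^k$. Step 3 is finite if*
$$\sum_{j\in I}\mu_jH_j^k\in\hat\partial W(x^k). \tag{12}$$
*Condition (12) holds whenever the vectors $\xi_j$, $j\in I$, in (5) are Fréchet subgradients, for instance $\xi_j=0$. It also holds for at least one $H^k\in\partial\Phi(x^k)^T$.*

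*Proof.* Since $\Phi\ge0$, we have $\lambda^k\le\lambda^0\le0$. If $q^k=0$, then $t=1$ is accepted. Otherwise (10), (12), (11) and (8) give
$$P_c(z^k+tq^k)-P_c(z^k)\le t\Big(g^Tq^k-\sum_{j\in I}\mu_j(H_j^k)^Td^k\Big)+o(t)\le-t\|q^k\|^2+o(t),$$
so (7) holds for small $t$.

The second assertion follows from Lemma 2.1(iv). Finally, $x^k$ minimizes $W$, so $0\in\hat\partial W(x^k)\subseteq\partial W(x^k)$. By the last formula of Lemma 2.1(iv), some $H\in\partial\Phi(x^k)^T$ has $\sum_{j\in I}\mu_jH_j=0$. □

Thus the algorithm can always be continued, and the selection rule (9) is one way of doing so. From now on we consider any infinite sequence produced by the algorithm, with no restriction on the choice of $H^k$. The following proposition is the main step.

**PROPOSITION 4.3.** *Assume B1 and B2. If $z^k\to z^*$ and $\sum_kt_k<\infty$, then $\liminf_k\|q^k\|=0$.*

*Proof.* Use the splitting at $z^*$. The sequences $\{H^k\}$ and $\{q^k\}$ are bounded. Put
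$$T_k:=\sum_{i\ge k}t_i,\qquad\alpha_k:=g^Tq^k+\sigma\|q^k\|^2 .$$
Then
$$x^k-x^*=-\sum_{i\ge k}t_id^i=O(T_k). \tag{13}$$
We shall repeatedly use the fact that $\varepsilon_i\to0$ implies $\sum_{i\ge k}t_i\varepsilon_i=o(T_k)$. By (8) and (11),
$$(1-\sigma)\|q^k\|^2\le\sum_{j\in I}\mu_j(H_j^k)^Td^k-\alpha_k+o(1). \tag{14}$$

*(a) A rejected step.* Let $\rho_k:=\max\{t_k,\|z^k-z^*\|\}$. This tends to zero, so $\rho_k<\beta^2$ for large $k$. For such $k$, let $s_k$ be the power of $\beta$ in $(\beta\sqrt{\rho_k},\sqrt{\rho_k}\,]$. Then
$$t_k<s_k<1,\qquad s_k\to0,\qquad\|z^k-z^*\|=o(s_k).$$
In particular, $W(x^k)=o(s_k)$ and (7) fails at $t=s_k$. Insert $P_c=S-W$ in the failed inequality, apply (10) and divide by $s_k$. This gives
$$\alpha_k\ge\omega_k-o(1),\qquad\text{where }\omega_k:=\frac{W(x^k+s_kd^k)}{s_k}\ge0. \tag{15}$$

*(b) The accepted step.* Inequality (7) at $t=t_k$, together with (10), gives
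$$t_k\alpha_k\le W(x^{k+1})-W(x^k)+o(t_k).$$
By (15), the same inequality holds with $\omega_k$ in place of $\alpha_k$. Summing from $k$ to infinity and using $W(x^i)\to0$, we find
$$0\le W(x^k)+\sum_{i\ge k}t_i\omega_i\le o(T_k). \tag{16}$$
Both terms in the middle are nonnegative, so each is $o(T_k)$.

*(c) Fréchet subgradients.* The set
$$\mathcal L:=\Big\{a\in\mathbb R^n\ \Big|\ \sum_{i\ge k}t_i|a^Td^i|=o(T_k)\Big\}$$
is a linear subspace. Fix $j\in I$ with $\mu_j>0$, and let $a\in\nabla G_j(x^*)\hat\partial\psi_j(G_j(x^*))$. We claim that $a\in\mathcal L$.

By Lemma 2.1(iv) and the inequality $\mu_j\Phi_j\le W$,
$$a^T(x-x^*)\le W(x)/\mu_j+o(\|x-x^*\|).$$
Taking $x=x^i+s_id^i$ and dividing by $s_i$ gives $(a^Td^i)_+\le\omega_i/\mu_j+o(1)$. Taking $x=x^k$ and using (13) gives $a^T(x^k-x^*)\le W(x^k)/\mu_j+o(T_k)$. Since $|u|=2u_+-u$, it follows from (13) that
$$
\sum_{i\ge k}t_i|a^Td^i|=2\sum_{i\ge k}t_i(a^Td^i)_++a^T(x^k-x^*)
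\le\frac1{\mu_j}\Big(2\sum_{i\ge k}t_i\omega_i+W(x^k)\Big)+o(T_k).
$$
The claim now follows from (16).

*(d) Clarke subgradients.* Keep the same $j$. Because $\mathcal L$ is a subspace, B2 and (c) give
$$\nabla G_j(x^*)\partial\psi_j(G_j(x^*))\subseteq\mathcal L .$$
By Lemma 2.1(i), every accumulation point of the bounded sequence $\{H_j^i\}$ belongs to the set on the left. Hence $\operatorname{dist}(H_j^i,\mathcal L)\to0$. If $\{a_l\}$ is an orthonormal basis of $\mathcal L$, then
$$|(H_j^i)^Td^i|\le\|H_j^i\|\sum_l|a_l^Td^i|+o(1).$$
Consequently $\sum_{i\ge k}t_i|(H_j^i)^Td^i|=o(T_k)$ for every $j\in I$ with $\mu_j>0$.

By (15), $-\alpha_i\le o(1)$. Multiplying (14) by the step sizes and summing over the tail therefore yields
$$(1-\sigma)\sum_{i\ge k}t_i\|q^i\|^2=o(T_k).$$
This is impossible if $\liminf_i\|q^i\|>0$. □

We can now prove the convergence theorem. The argument that confines the iterates to a small ball is a standard one; compare [1].

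**THEOREM 4.1.** *Assume B1 and B2. Let $z^*=(x^*,\lambda^*)$ be an accumulation point of an infinite sequence generated by Algorithm 3.1. Then $z^k\to z^*$ and $q^k\to0$ along some subsequence. The point $x^*$ solves (4), and*
$$0\in\nabla f(x^*)+H^*\lambda^*+N_X(x^*)\qquad\text{for some }H^*\in\mathcal H(x^*). \tag{17}$$
*In the standard case, $0\in\partial P_c(z^*)$.*

*Proof.* By (7) and continuity, $\Delta_k:=P_c(z^k)-P_c(z^*)$ is nonincreasing and tends to zero. Hence
$$\sum_kt_k\|q^k\|^2<\infty. \tag{18}$$

Suppose that the first assertion is false. Then there is $\varepsilon>0$ such that $\|q^k\|\ge\varepsilon$ for all large $k$ with $\|z^k-z^*\|\le\varepsilon$. Put $\gamma_k:=\Delta_k/(\sigma\varepsilon)$. For these $k$, (7) gives
$$\|z^{k+1}-z^k\|\le\gamma_k-\gamma_{k+1}. \tag{19}$$
Choose a large $k_0$ with $\|z^{k_0}-z^*\|+\gamma_{k_0}<\varepsilon$. By induction, all later iterates lie within $\varepsilon$ of $z^*$ and satisfy (19). The sequence thus has finite length and converges to $z^*$. Also $\|q^k\|\ge\varepsilon$ for $k\ge k_0$, so (18) gives $\sum_kt_k<\infty$. This contradicts Proposition 4.3.

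Now take a subsequence along which $z^k\to z^*$, $q^k\to0$ and $H^k\to H^*$. Then $H^*\in\mathcal H(x^*)$, $\Phi(x^*)=0$ and
$$x^*=\Pi_X\big(x^*-\nabla f(x^*)-H^*\lambda^*\big),$$
which is (17). In the standard case $H^*\in\partial\Phi(x^*)^T$ by Lemma 2.1(i), and (6) gives $0\in\partial P_c(z^*)$. □

By Proposition 4.1, this theorem contains Theorem 4.1 and Corollary 4.1 of [11].

**COROLLARY 4.1.** *Assume B1 and B2, and let $\{z^k\}$ be an infinite sequence generated by Algorithm 3.1. Unless $\|z^k\|\to\infty$, the sequence $\{\lambda^k\}$ converges, $\liminf_k\|\Phi(x^k)\|=0$, and every accumulation point of $\{x^k\}$ solves (4).*

*Proof.* If $\|z^k\|\not\to\infty$, then $\{z^k\}$ has an accumulation point. The sequence $\{\lambda^k\}$ is componentwise nonincreasing, so it converges. Every accumulation point of $\{x^k\}$ is then the $x$-part of one of $\{z^k\}$, and Theorem 4.1 applies. □

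The next corollary combines Theorem 4.1 with the usual arguments for convergence of a whole sequence, as in [1].

**COROLLARY 4.2.** *In Theorem 4.1, the whole sequence converges to $z^*$ in each of the following cases:*

(i) *$x^*$ is an isolated solution of (4);*

(ii) *the standard case holds, and $f$ and $\Phi$ are semialgebraic.*

*Proof.* (i) We have $\lambda^k\to\lambda^*$, and $\|x^{k+1}-x^k\|\to0$ by (18). If $x^k\not\to x^*$, then for every small $r>0$ the shell $r\le\|x-x^*\|\le2r$ contains infinitely many iterates. By Corollary 4.1 it contains a solution, which is a contradiction.

(ii) If some $\Delta_k$ is zero, then (7) shows that the sequence is eventually constant. Otherwise apply Lemma 2.2 to $P_c$ at $z^*$. By (6), $-q^k\in\partial P_c(z^k)$. Hence, for large $k$ with $z^k$ near $z^*$,
$$\vartheta(\Delta_k)-\vartheta(\Delta_{k+1})\ge\vartheta'(\Delta_k)\,\sigma t_k\|q^k\|^2\ge\sigma\|z^{k+1}-z^k\|.$$
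This is (19) with $\gamma_k=\vartheta(\Delta_k)/\sigma$, and convergence follows as before. □

## 5. Verification of assumptions

The first result shows that regularity is incompatible with a lower bound by the natural residual $|\min\{a,b\}|$, whereas B2 at the origin follows from such a bound.

**PROPOSITION 5.1.** *Let $\psi$ be an NCP function satisfying B1, and let $\kappa>0$.*

(i) *If $\psi(a,b)\ge\kappa\max\{a_-,b_-\}$ near the origin, then B2 holds at the origin.*

(ii) *If the stronger bound $\psi(a,b)\ge\kappa|\min\{a,b\}|$ holds near the origin, then $\psi$ is not regular there, and both A1 and A3′ fail.*

*Proof.* (i) The vectors $-\kappa E_1$ and $-\kappa E_2$ belong to $\hat\partial\psi(0)$ and span $\mathbb R^2$.

(ii) If $\psi$ were regular at the origin, then $\psi'(0;\cdot)$ would be sublinear. But $\psi'(0;E_1)=\psi'(0;E_2)=0$, while $\psi'(0;E_1+E_2)\ge\kappa$. Finally, A3′ would imply regularity by Lemma 2.1(ii). □

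**THEOREM 5.1.** *Each of $\phi_1,\dots,\phi_7$ satisfies B1 and B2. With any of these functions, every accumulation point $(x^*,\lambda^*)$ of the algorithm of [11] is a critical point of $P_c$, and $x^*$ solves the NCP, whether or not strict complementarity holds.*

*Proof.* Each $\phi_i$ is the norm of a locally Lipschitzian mapping, and $\phi_i^2$ is $C^1$ away from the origin. This gives B1.

Since $\phi\ge-a$ and $\phi\ge-b$, we have $\phi_+\ge\max\{a_-,b_-\}$. It follows that $\phi_i\ge\max\{a_-,b_-\}$ for all seven functions. By Proposition 5.1(i), B2 holds at the origin.

Near a zero $(0,\bar b)$ with $\bar b>0$, we have
$$\phi(a,b)=-a\,\ell(a,b),\qquad\ell(a,b):=\frac{2b}{\sqrt{a^2+b^2}+a+b},$$
and $\ell$ is smooth and positive. Near this point $\phi_i=\max\{a\ell_i^+,-a\ell_i^-\}$ with the following smooth positive factors.

| $i$ | 1 | 2 | 3, 5 | 4 | 6 | 7 |
|---|---|---|---|---|---|---|
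| $\ell_i^+$ | $\ell$ | $\ell$ | $\sqrt{\ell^2+\alpha b^2}$ | $\sqrt{\ell^2+\alpha a^2b^4}$ | $\sqrt\alpha\,b$ | $\sqrt\alpha\,b$ |
| $\ell_i^-$ | $\ell$ | $1$ | $\ell$ | $\ell$ | $\ell$ | $1$ |

By Lemma 2.1(iii), $\phi_i$ is regular at $(0,\bar b)$, so B2 holds there. The zeros $(\bar a,0)$ are symmetric. The last assertion follows from Theorem 4.1. □

The same reasoning covers $\psi=|\theta|$ for every locally Lipschitzian NCP function $\theta$ that is $C^1$ off the origin and satisfies $|\theta|\ge\kappa|\min\{a,b\}|$ near it.

The known bound $|\phi|\ge(2-\sqrt2)|\min\{a,b\}|$ [14], together with $\phi_i\ge\max\{a_-,b_-\}$, shows that Proposition 5.1(ii) applies to $\phi_1,\dots,\phi_5$. Thus the regularity asserted for them in Theorem 6.1 of [11] holds only off the origin. The convergence statements made there for these functions remain true by Theorem 5.1.

**EXAMPLE 5.1.** Let $n=1$, $F(x)=x$, $\psi=\phi_1$, $c=0$ and $f(x)=\kappa x$ with $\kappa=2-\sqrt2$. For $x>0$ we have $P_0(z)=\kappa(1+\lambda)x$. If $\sigma\le1/\sqrt2$ and $z^0=(1,0)$, then every unit step is accepted and
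$$z^k=(0,-1)+(\sqrt2-1)^k(1,1).$$
The limit $x^*=0$ is a degenerate solution. The gradients of $\phi_1$ along the run all equal $(1-1/\sqrt2)(1,1)$, which violates (9) at the origin for $v=E_1$. Hence A4 fails for this run, while Theorem 5.1 applies.

## 6. Necessity of the span condition

In this section $X=\mathbb R^n$ and $\psi$ is an NCP function satisfying B1. If $\psi$ is directionally differentiable at a zero $p$, we put
$$K(p):=\{v\mid\psi'(p;v)=0\}.$$
This is a closed cone, not necessarily convex. For $p\ne0$ it contains a coordinate axis.

**LEMMA 6.1.** *Let $\psi$ be directionally differentiable at a zero $p$ at which B2 fails. Suppose that $K(p)$ contains a line or lies in a closed half-plane. Then there are $v\in\mathbb R^2$ and $\xi\in\partial\psi(p)$ such that*
$$\psi(p+sv)=o(|s|)\ \text{ as }s\to0,\qquad\xi^Tv\ne0. \tag{20}$$

*Proof.* Write $h:=\psi'(p;\cdot)\ge0$. Suppose first that $K(p)$ contains no line. Its intersection with the unit circle then lies in an arc of length less than $\pi$. So some $u$ satisfies $u^Tv<0$ for all $v\in K(p)\setminus\{0\}$. The function $h$ has a positive minimum over the unit vectors $v$ with $u^Tv\ge0$. Hence, for small $\varepsilon>0$, we have $h(v)-\varepsilon u^Tv>0$ on the whole unit circle. By Lemma 2.1(ii), $\varepsilon u$ is an interior point of $\hat\partial\psi(p)$. Then B2 holds at $p$, a contradiction.

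Thus $K(p)$ contains a line $\mathbb Rv$. Suppose that the assertion is false. Then $\partial\psi(p)$ is orthogonal to every line in $K(p)$. For all $y$ and $s$,
$$h(y+sv)-h(y)\le\psi^\circ(p;sv)=0,$$
so $h$ is invariant under translation along $v$.

If $h\not\equiv0$, then $h(u)>0$ for a unit vector $u\perp v$. In that case $h(u)u\in\hat\partial\psi(p)$ and $\partial\psi(p)\subseteq\mathbb Ru$. If $h\equiv0$, then $K(p)=\mathbb R^2$ and $\partial\psi(p)=\{0\}$. In both cases B2 holds at $p$, again a contradiction. □

**PROPOSITION 6.1.** *Suppose that (20) holds at a zero $p$ for some $v$ and some $\xi\in\partial\psi(p)$. Let $\sigma,\beta\in(0,1)$ and $c\ge0$ be arbitrary. Then there are $n$, an affine $F$ for which (1) is solvable, a $C^1$ function $f$, and an infinite run of Algorithm 3.1 converging to a point $z^*$ with $\Phi(x^*)\ne0$. The run belongs to the standard case and uses only Fréchet subgradients of $\psi$.*

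*Proof.* We first prescribe the iterates and then construct $f$.

*(a) The problem.* By the definition of $\partial\psi(p)$, we may assume that $\xi$ is a limit of gradients. Changing the sign of $v$ if necessary, we have $\xi^Tv>0$. Let $\xi^\perp\ne0$ be orthogonal to $\xi$. The matrix
$$B:=\frac{vv^T}{\xi^Tv}+\xi^\perp(\xi^\perp)^T$$
is positive definite and $B\xi=v$. Take the Cholesky factorization
$$B/B_{11}=AA^T,\qquad A=\begin{pmatrix}1&0\\ \rho&\tau\end{pmatrix},\quad\tau>0.$$
Write $A^T\xi=\nu e$ with $\nu>0$ and $\|e\|=1$. Then $Ae$ is a positive multiple of $v$, and we rescale $v$ so that $Ae=v$.

For an integer $M\ge2$ and $j=1,\dots,M$, put
$$R_j:=M-j+1+\beta(j-1),\qquad\kappa_j:=\sigma+\frac{1-2\sigma}{R_j}.$$
Since $R_j\ge\beta M$, we can fix $M$ so large that all $\kappa_j$ are positive and
$$\chi:=\sum_{j=1}^M\frac1{\kappa_jR_j^2}<\frac1{1-\sigma}.$$
Let $n:=2M$, write $x_{[j]}:=(x_{2j-1},x_{2j})$, and define
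$$F_{2j-1}(x):=p_2+\rho(x_{2j-1}-p_1)+\tau x_{2j},\qquad F_{2j}(x):=x_{2j}-1,\qquad x^*_{[j]}:=(p_1,0).$$
Then
$$\Phi_{2j-1}(x)=\psi\big(p+A(x_{[j]}-x^*_{[j]})\big),\qquad\Phi_{2j}(x^*)=\psi(0,-1)>0,$$
so $x^*$ is not a solution. The problem is nevertheless solvable. Indeed, setting $x_{2j}=1$ leaves scalar affine problems with slope $\rho$ and intercept $p_2-\rho p_1+\tau$, and at least one of these two numbers is positive.

The mapping $\Phi$ splits into $M$ blocks with separate variables. In each block, one component is $\psi$ composed with an invertible affine map, and the other is $C^1$ near $x^*$. Hence $\mathcal H(x)=\partial\Phi(x)^T$ near $x^*$.

*(b) A model path in $\mathbb R^M$.* Define positive numbers
$$D:=\frac{(1-\sigma)\|\Phi(x^*)\|^2}{1-(1-\sigma)\chi},\qquad w_j:=\sqrt{D/\kappa_j},\qquad u_j:=w_j/R_j .$$
For $k=Ml+j$ with $l\ge0$ and $1\le j\le M$, put
$$j(k):=j,\qquad t_k:=\beta^l,\qquad\dot y^k:=w_jE_j-u,\qquad y^k:=-\sum_{i\ge k}t_i\dot y^i .$$
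Then $y^{k+1}=y^k+t_k\dot y^k$ and $y^{k+M}=\beta y^k$. Also $\sum_{i\ge k}t_i\le Ct_k$ with $C:=M/(1-\beta)$. Since $\|u\|^2=D\chi$, we have, with $j=j(k)$,
$$u^T\dot y^k+\sigma\|\dot y^k\|^2=\kappa_jw_j^2-(1-\sigma)\|u\|^2=(1-\sigma)\|\Phi(x^*)\|^2. \tag{21}$$

For $j=j(k)$ we have $\sum_{i=k}^{k+M-1}t_i=R_jt_k$. Therefore
$$(\beta-1)y_j^k=y_j^{k+M}-y_j^k=t_k(w_j-R_ju_j)=0 .$$
Any other coordinate of $y^k$ decreases strictly until its own turn comes, when it is zero. Thus
$$y^k_{j(k)}=0,\qquad y_j^k>0\quad\text{for }j\ne j(k). \tag{22}$$
In particular, $y^1,\dots,y^M$ are nonzero and lie on distinct rays. Since $y^k=t_ky^{j(k)}$, there is $\delta>0$ with
$$\|y^k\|\ge2\delta t_k,\qquad\|y^k-y^i\|\ge2\delta(t_k+t_i)\quad(i\ne k). \tag{23}$$

*(c) The iterates.* We choose points $p_j^k$ and vectors $\xi_j^k\in\hat\partial\psi(p_j^k)$ with
$$p_j^k=p+y_j^kv+o(t_k),\qquad
\xi_j^k=\begin{cases}\xi+o(1),&j=j(k),\\ o(1),&j\ne j(k).\end{cases} \tag{24}$$
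For $j=j(k)$, take a point within $t_k^2$ of $p$ at which the gradient exists and is within $t_k$ of $\xi$.

For $j\ne j(k)$, put $s:=y_j^k>0$ and let $p_j^k$ minimize $\psi(\cdot)+\|\cdot-p-sv\|^2/s$ over $\mathbb R^2$. By (20),
$$\|p_j^k-p-sv\|^2\le s\,\psi(p+sv)=o(s^2).$$
The vector $\xi_j^k:=-2(p_j^k-p-sv)/s$ is a Fréchet subgradient at $p_j^k$ and is $o(1)$. This proves (24).

Define
$$x^k_{[j]}:=x^*_{[j]}+A^{-1}(p_j^k-p),\qquad d^k:=\frac{x^{k+1}-x^k}{t_k},\qquad q^k:=(d^k,-\Phi(x^k)),$$
$$\lambda^*_{2j-1}:=-w_j/\nu,\qquad\lambda^*_{2j}:=-1,\qquad\lambda^k:=\lambda^*+\sum_{i\ge k}t_i\Phi(x^i).$$
Then $z^{k+1}=z^k+t_kq^k$, $z^k\to z^*$, and $\lambda^k\le0$ for large $k$. Let $J:\mathbb R^M\to\mathbb R^n$ be the linear isometry given by $(Jy)_{[j]}=y_je$. By (24),
$$x^k=x^*+Jy^k+o(t_k),\qquad d^k=J\dot y^k+o(1). \tag{25}$$
For large $k$, form $H^k\in\partial\Phi(x^k)^T$ by using $\xi_j^k$ in column $2j-1$ and the gradient of $\Phi_{2j}$ in column $2j$. Column $2j-1$ has $A^T\xi_j^k$ in block $j$ and zeros elsewhere.

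*(d) A linear objective.* Let $f_0$ be the linear function with gradient
$$Ju-\sum_{j=1}^M\big(\lambda^*_{2j}+c\Phi_{2j}(x^*)\big)\nabla\Phi_{2j}(x^*).$$
Let $\tilde P$ and $\tilde V^k$ denote $P_c$ and $V^k$ formed with $f=f_0$. For $\tilde P$, the vector $g$ of Lemma 4.1 is $(Ju,\Phi(x^*))$. By (11), (24) and (25),
$$\tilde V^k=J(u-w_{j(k)}E_{j(k)})+o(1)=-d^k+o(1). \tag{26}$$
By (21) and (25), $g^Tq^k+\sigma\|q^k\|^2\to0$.

Now let $t\to0$ subject to $t\ge t_k$, which forces $k\to\infty$. At the point $x^k+td^k$, the argument of $\psi$ in $\Phi_{2j-1}$ is
$$p+(y_j^k+t\dot y_j^k)v+o(t),\qquad\text{where }y_j^k+t\dot y_j^k=O(t).$$
By (20) and Lipschitz continuity, $W(x^k+td^k)=o(t)$. In the same way $W(x^k)=o(t)$. Hence (10) gives
$$r_k(t):=\tilde P(z^k+tq^k)-\tilde P(z^k)+\sigma t\|q^k\|^2=o(t).$$
It follows that
$$\varepsilon(t):=\sup\{|r_k(s)|/s\mid k\ge1,\ t_k\le s\le t\},\qquad0<t\le1,$$
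is nondecreasing and tends to zero as $t\downarrow0$. It is finite because $\tilde P$ is Lipschitzian on bounded sets. Put $b_k:=\sum_{i\ge k}r_i(t_i)$. Then
$$|b_k|\le Ct_k\varepsilon(t_k). \tag{27}$$

*(e) Separation of the longer trial steps.* Let $Y_j(x):=e^T(x_{[j]}-x^*_{[j]})$. Consider $t\in[t_k/\beta,1]$ and $j=j(k+1)$. By (22) and (25),
$$Y_j(x^k+td^k)=o(t_k)+(t-t_k)(-u_j+o(1)).$$
Since $t-t_k\ge(1-\beta)t$, there are constants $a,C_1>0$ such that, for all large $k$ and all these $t$,
$$Y_{j(k+1)}(x^k+td^k)\le-at,\qquad\|x^k+td^k-x^*\|\le C_1t. \tag{28}$$

Fix $\eta>0$ with $\eta(1+2C_1/a)<\delta$, and let $U_i$ be the closed ball with centre $x^i$ and radius $\eta t_i$. By (22), (23) and (25), there is $k_0$ such that the balls $U_i$, $i\ge k_0$, are disjoint and
$$Y_j(x)\ge-2\eta t_i\ \text{ for all }j,\qquad\|x-x^*\|\ge(\delta-\eta)t_i\qquad(x\in U_i,\ i\ge k_0).$$
Enlarge $k_0$ so that all earlier statements for large $k$ hold for $k\ge k_0$.

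No point $x^k+td^k$ in (28) belongs to any of these balls. Otherwise we would have both $at\le2\eta t_i$ and $(\delta-\eta)t_i\le C_1t$, contrary to the choice of $\eta$.

*(f) Correction of the objective.* For $t>0$ put
$$\bar\varepsilon(t):=t+\int_1^2\varepsilon(\min\{ts,1\})\,ds,$$
and let $\bar\varepsilon(t):=0$ for $t\le0$. This function is continuous and nondecreasing, and $\bar\varepsilon>\varepsilon$ on $(0,1]$. Define
$$\Omega(r):=\frac{2(1+C)}a\int_0^r\bar\varepsilon(2s/a)\,ds,\qquad f_1(x):=\sum_{j=1}^M\Omega(-Y_j(x)).$$
Then $\Omega\ge0$, the function $f_1$ is $C^1$, and $f_1$ and $\nabla f_1$ vanish at $x^*$. At the points in (28),
$$f_1(x^k+td^k)\ge\Omega(at)\ge(1+C)t\bar\varepsilon(t)>(1+C)t\varepsilon(t). \tag{29}$$

We finally adjust values and gradients at the iterates by cutoff functions, as in Whitney's extension theorem. By (26) and (27),
$$b_k':=b_k-f_1(x^k)=o(t_k),\qquad h^k:=-d^k-\tilde V^k-\nabla f_1(x^k)=o(1).$$
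Take a smooth function $\zeta$ supported in the unit ball and equal to $1$ near $0$. Set
$$f_2(x):=\sum_{k\ge k_0}\zeta\Big(\frac{x-x^k}{\eta t_k}\Big)\big(b_k'+(h^k)^T(x-x^k)\big).$$
The terms have disjoint supports, and their $C^1$ norms tend to zero. Hence the series converges in the $C^1$ norm.

Let $f:=f_0+f_1+f_2$. For $k\ge k_0$ we now have $V^k=-d^k$, so Step 2 produces exactly $q^k$. Moreover $(f_1+f_2)(x^k)=b_k$, and so
$$P_c(z^k+tq^k)-P_c(z^k)+\sigma t\|q^k\|^2=r_k(t)+(f_1+f_2)(x^k+td^k)-b_k .$$
For $t=t_k$, the right-hand side is $r_k(t_k)+b_{k+1}-b_k=0$, so this step is accepted. For $t\in[t_k/\beta,1]$, the function $f_2$ vanishes at $x^k+td^k$ by (e). The right-hand side is then positive by (27) and (29), so every longer trial step is rejected.

Thus the algorithm started at $z^{k_0}$ generates $\{z^k\}_{k\ge k_0}$. □

**THEOREM 6.1.** *Let $\psi$ be a directionally differentiable NCP function satisfying B1, and suppose that $K(0)$ contains a line or lies in a closed half-plane. Fix $\sigma,\beta\in(0,1)$ and $c\ge0$. The following statements are equivalent.*

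(i) *$\psi$ satisfies B2.*

(ii) *For every $n$, all $C^1$ data $F$ and $f$, and every infinite run in the standard case, each accumulation point is a critical point of $P_c$.*

(iii) *For every $n$, all $C^1$ data $F$ and $f$, and every infinite run in the standard case obeying the selection rule (9), the $x$-part of each accumulation point solves the NCP.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), and (6) shows that (ii) implies (iii). If (i) fails, then Lemma 6.1 and Proposition 6.1 give a run converging to a nonsolution. This run uses Fréchet subgradients, so it obeys (9) by B1 and Lemma 2.1(ii). Hence (iii) fails. □

**EXAMPLE 6.1.** The NCP function $\psi_0:=\phi_-+(a_-)^2+(b_-)^2$ is semialgebraic, satisfies B1, and agrees with $\phi_1$ and $\phi_2$ on the nonnegative quadrant. However, $\psi_0(s,-s)=s^2$, and $\nabla\psi_0(s,s^2)\to(0,1)$ as $s\downarrow0$. So (20) holds at the origin with $v=(1,-1)$. By Proposition 6.1, the LG method with $\psi_0$ can converge to a nonsolution.

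## 7. Final remarks

Qi and Yang asked which properties make an NCP function usable in the LG method, and which allow strict complementarity to be dropped. Assumptions B1 and B2 suffice for both purposes. Within the class of Theorem 6.1, B2 is exactly the condition for their convergence statement to hold for all $C^1$ data.

They also asked about mixed complementarity problems and variational inequalities. The Karush–Kuhn–Tucker system of a variational inequality with a $C^1$ mapping and finitely many $C^2$ constraints has the form (4). One takes $\psi_j=|\cdot|$ for the equations and any $\phi_i$ for the complementarity pairs, and Theorem 4.1 applies. For box constraints, and thus for mixed complementarity problems, this system is equivalent to the original problem.

Three limitations should be noted.

- We do not prove that an accumulation point exists. By Corollary 4.1, every infinite run on an unsolvable problem has $\|z^k\|\to\infty$. The sufficient condition mentioned in [11], boundedness of the level sets of $P_c$, is not available: if $\Phi(x)\ne0$, then $P_c(x,-s\Phi(x))\to-\infty$ as $s\to\infty$.
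- The necessity of B2 at the origin is left open when $K(0)$ neither contains a line nor lies in a half-plane. Sufficiency has no such restriction.
- The objective $f$ in Proposition 6.1 is specially constructed and is only shown to be $C^1$. We do not know whether B2 remains necessary when $f$ is required to be linear.
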